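\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,algorithm,algorithmic,fullpage}
\usepackage{natbib}

\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bI}{\mathbb{I}}
\newcommand{\bH}{\mathbb{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\tA}{\widetilde{A}}
\newcommand{\mr}{\overline{\rho}}
\newcommand{\sq}{\mathrm{sq}}
\newcommand{\BR}{\textsc{BayesRegret}}
\newcommand{\kl}[2]{D_{\mathrm{KL}}(#1\,\|\,#2)}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}

\title{Any Positive Cognitive Capacity Suffices for $\sqrt{T}$ Regret\\ in Bayesian Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

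\begin{document}
\maketitle

\begin{abstract}
A capacity-limited Bayesian agent passes its beliefs to its actions through a rate-distortion optimal channel. For a $K$-armed bandit, Arumugam, Ho, Goodman, and Van Roy state a regret bound of $\sqrt{KTR/2}$ for an agent of capacity $R$, plus a distortion term that is linear in the horizon $T$. We show that the linear term can be removed. An agent of capacity $R$ can compete with any target action of rate $R'\ge R$ at a cost of $R'\sqrt{KT/(2R)}$. The choice $R'=R$ gives the earlier bound, and a large enough $R'$ gives $\sqrt{T}$ regret for every $R>0$. The agent that simply uses the best channel of rate at most $R$ in every period has this guarantee for all $R'$ at once, up to a factor of order $\log(e\log K/R)$. A lower bound shows that the optimal worst-case regret at capacity $R\le\log K$ is of order $\min\{T,\sqrt{KT\log K/R}\}$. We also show that the earlier bound is false for the algorithm for which it was stated, and we give a valid replacement.
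\end{abstract}

\section{Introduction}

Limits on information processing shape the choices of people and machines alike~\citep{simon1956,sims2003,lai2021}. When choices also supply the data for learning, such limits could have two quite different effects. They could place a permanent ceiling on the quality of behavior, or they could only delay its improvement. A normative theory of bounded learners should say which of these occurs.

\citet{ahgv2023} offer a framework in which to ask this question. Their agent holds Bayesian beliefs about its environment and converts them into actions through a channel chosen by rate-distortion theory. The rate of that channel is the agent's \emph{cognitive load}. Their main theorem and its corollary suggest a ceiling: an agent of capacity $R$ is guaranteed to approach the performance of a target action that carries $R$ nats about the environment, and the shortfall of that target is charged in every period.

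In this paper we prove that limited capacity causes only a delay, and we determine its cost. The reason is that the value of information is concave. If a target of rate $R'$ offers some advantage over the agent's present behavior, then the best target of rate $R\le R'$ offers at least a fraction $R/R'$ of that advantage. The agent therefore keeps exploring until little advantage remains at any rate.

We proceed in two parts. First, we set up the problem and revisit the theorem of \citet{ahgv2023}, which needs a correction. Second, we improve their bound, initially under a limit on expected load and then under a limit on the load of every decision, and we give a lower bound for all agents of this kind. The discussion covers related work and what remains open. All proofs are in the appendix.

\section{Capacity-Limited Bayesian Bandit Learning}

This section fixes notation, defines the agents that we study, and reviews the guarantee that we improve.

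\subsection{Preliminaries}

Logarithms are natural, $[n]=\{1,\dots,n\}$, and $x_+=\max\{x,0\}$. We write $\bH$, $\bI$, and $D_{\mathrm{KL}}$ for entropy, mutual information, and relative entropy~\citep{cover2006}. A subscript $t$ on $\bP$, $\bE$, $\bH$, or $\bI$ means that the quantity is computed under the posterior given the history $H_t$. Like \citet{ahgv2023}, we take environments and rewards to be discrete.

\subsection{Problem Formulation}

There are $K=|\cA|\ge2$ actions. An environment $\cE\in\Theta$, drawn from a known prior $\eta_1$, assigns to each action $a$ a reward distribution on $[0,1]$ with mean $\mr(a)$. The prior is arbitrary, so arms may be dependent. Let $A^\star$ maximize $\mr$, with ties broken by a fixed rule. In period $t$ the agent plays $A_t$ and observes a fresh reward $Y_t$ from that action. The history $H_t$ contains the earlier actions, rewards, and coin tosses of the agent, and $\eta_t$ is the posterior. Performance is measured by
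\[
\BR(T)=\bE\Big[\sum_{t=1}^T\big(\mr(A^\star)-\mr(A_t)\big)\Big].
\]

A \emph{channel} $\delta$ maps environments to distributions over actions. It defines a \emph{target action} $\tA\sim\delta(\cdot\mid\cE)$, drawn with independent randomness. Its rate, distortion, and squared distortion in period $t$ are
\[
\cI_t(\delta)=\bI_t(\cE;\tA),\qquad
d_t(\delta)=\bE_t\big[\mr(A^\star)-\mr(\tA)\big],\qquad
d^{\sq}_t(\delta)=\bE_t\big[(\mr(A^\star)-\mr(\tA))^2\big].
\]
\citet{ahgv2023} use $d_t$ in their general formulation and $d_t^{\sq}$ in their bandit theorem. Define
\[
\cD_t(R)=\min_{\delta:\,\cI_t(\delta)\le R}d_t(\delta),\qquad
\cD^{\sq}_t(R)=\min_{\delta:\,\cI_t(\delta)\le R}d^{\sq}_t(\delta),\qquad
\cR^{\sq}_t(D)=\min_{\delta:\,d^{\sq}_t(\delta)\le D}\cI_t(\delta).
\]
The minima are attained by compactness, and Jensen's inequality gives $\cD_t(R)\le\sqrt{\cD_t^{\sq}(R)}$.

An agent \emph{matches} a channel $\delta_t$ by sampling $\theta_t\sim\eta_t$ and playing $A_t\sim\delta_t(\cdot\mid\theta_t)$. Its \emph{load} in that period is $\cI_t(\delta_t)$. A \emph{rate-distortion agent} chooses an allowance $C\ge0$ in each period, possibly at random and based on its history, and matches a channel that attains $\cD_t(C)$ or $\cD_t^{\sq}(C)$. Optimality of the channel is essential here, because any action distribution can be produced by a suboptimal channel of rate zero. At one extreme, a channel attaining $\cD_t(0)$ acts greedily on posterior means. At the other, Thompson Sampling~\citep{thompson1933} matches $\tA=A^\star$ and has load $\bH_t(A^\star)$.

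One slowly varying factor will appear repeatedly:
\[
\ell(R)=1+\log\frac{\log K}{R},\qquad 0<R\le\log K .
\]

\subsection{Thompson Sampling with a Distortion Threshold}

Rate-Distortion Thompson Sampling (RDTS) fixes a threshold $D$ and matches a channel attaining $\cR_t^{\sq}(D)$ in every period. Theorem 1 of \citet{ahgv2023} states that it satisfies
\begin{equation}
\BR(T)\le\sqrt{\tfrac12KT\,\cR_1^{\sq}(D)}+T\sqrt D .
\label{eq:oldD}
\end{equation}
Their Corollary 1 restates this for an agent of capacity $R$, who takes $D=\cD_1^{\sq}(R)$:
\begin{equation}
\BR(T)\le\sqrt{\tfrac12KTR}+T\sqrt{\cD_1^{\sq}(R)} .
\label{eq:oldR}
\end{equation}
When the optimal action is unique, the last term grows linearly in $T$ for every $R<\bH_1(A^\star)$.

The proof of \eqref{eq:oldD} relies on their Lemma 1, which says in particular that the expected load of RDTS never increases. That lemma applies Jensen's inequality to $\cR^{\sq}_{t+1}$, although this function is random and correlated with its argument. The step is invalid, and the theorem fails with it.

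\begin{proposition}\label{prop:rdts}
\begin{enumerate}
\item[(a)] For all $K\ge5$, $T\ge2$, and $0<D<1/8$, there is a prior with $\cR_1^{\sq}(D)=0$ under which RDTS has $\BR(T)\ge\frac1{384}\min\{T,\sqrt{KT}\}$.
\item[(b)] For any prior, let $D>0$, $D'\ge0$, and $R\in(0,\log K]$ satisfy $R\ge\cR_1^{\sq}(D')+\frac{D'}{D}\log K$. Then RDTS with threshold $D$ has $\BR(T)\le8\sqrt{KTR\,\ell(R)}+T\sqrt D$.
\end{enumerate}
\end{proposition}

Part (a) contradicts \eqref{eq:oldD} for small $D$. In the example, one action meets the threshold on average under the prior. An observation then shows that it narrowly misses the threshold, which forces RDTS into an expensive search. The next section attains \eqref{eq:oldD} and \eqref{eq:oldR} with a different agent, and then goes below them.

\section{Learning Beyond Capacity}

We now separate the rate $R$ that an agent uses from the rate $R'$ of the target with which it competes. We first limit the expected load, then limit the load of every decision, and finally identify the best possible trade-off.

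\subsection{A Limit on Expected Load}

Algorithm~\ref{alg:int} differs from RDTS in two ways. It sets its allowance to the present rate of the channel that it last used, so that this channel remains feasible after every observation. It also spends that allowance in only a fraction $R/R'$ of the periods.

\begin{algorithm}[H]
\caption{Intermittent Distortion-Rate Thompson Sampling}
\label{alg:int}
\begin{algorithmic}
\STATE {\bfseries Input:} Prior $\eta_1$, capacity $R>0$, target rate $R'\ge R$
\STATE Let $\bar\delta_1$ attain $\cD_1(R')$
\FOR{$t=1,2,\dots$}
\STATE Toss a coin that lands heads with probability $p=R/R'$
\IF{heads}
\STATE Match a channel $\delta_t$ attaining $\cD_t(\cI_t(\bar\delta_t))$, and set $\bar\delta_{t+1}=\delta_t$
\ELSE
\STATE Play an action of highest posterior mean, and set $\bar\delta_{t+1}=\bar\delta_t$
\ENDIF
\STATE Observe $Y_t$ and update the posterior
\ENDFOR
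\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:soft}
For any prior and any $0<R\le R'$, Algorithm~\ref{alg:int} is a rate-distortion agent whose expected load is at most $R$ in every period. For all $T$, it satisfies
\[
\BR(T)\le R'\sqrt{\frac{KT}{2R}}+T\,\cD_1(R').
\]
\end{theorem}

With $R'=R$, this gives \eqref{eq:oldR} with the same constant and a distortion term that is never larger. With $R'=R=\cR_1^{\sq}(D)$ it gives \eqref{eq:oldD}; if that rate is zero, the proof applies with $p=1$. At the other end, if $R\le\bH_1(A^\star)$, then $R'=\bH_1(A^\star)$ removes the linear term and leaves $\bH_1(A^\star)\sqrt{KT/(2R)}$.

\subsection{A Limit on Every Decision}

Algorithm~\ref{alg:int} must be told $R'$, and it exceeds $R$ in individual periods. An agent with a physical bottleneck cannot do so. For such an agent, the distortion-rate formulation of \citet[Section 3.2]{ahgv2023} prescribes Algorithm~\ref{alg:drts}, which has no parameter other than its capacity.

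\begin{algorithm}[H]
\caption{Distortion-Rate Thompson Sampling (DRTS)}
\label{alg:drts}
\begin{algorithmic}
\STATE {\bfseries Input:} Prior $\eta_1$, capacity $R>0$
\FOR{$t=1,2,\dots$}
\STATE Match a channel $\delta_t$ attaining $\cD_t(R)$
\STATE Observe $Y_t$ and update the posterior
\ENDFOR
\end{algorithmic}
\end{algorithm}

DRTS never uses a channel of rate above $R$, yet it competes with all such channels simultaneously.

\begin{theorem}\label{thm:hard}
For any prior, any $0<R\le\log K$, and all $T$, DRTS satisfies
\[
\BR(T)\le\min_{R\le R'\le\log K}\left\{11R'\sqrt{\frac{KT\,\ell(R)\,\ell(R')}{R}}+T\,\cD_1(R')\right\}.
\]
\end{theorem}

This is the bound of Theorem~\ref{thm:soft} for the best $R'$, with the first term enlarged by a factor $O(\ell(R))$. That factor does not depend on $T$, and for a capacity of one nat it grows like $\log\log K$. Since $\cD_1(\log K)=0$ and $\ell(\log K)=1$, we obtain a guarantee with no distortion term.

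\begin{corollary}\label{cor:hard}
For any prior, any $0<R\le\log K$, and all $T$, DRTS satisfies
\[
\BR(T)\le11\log K\sqrt{\frac{KT\,\ell(R)}{R}} .
\]
\end{corollary}

Zero capacity is thus a singular case. At $R=0$ the agent is greedy and can settle on a suboptimal action forever. At every $R>0$, its average regret vanishes as $T^{-1/2}$, uniformly over priors.

\subsection{The Optimal Trade-Off between Load and Regret}

It remains to ask whether a cleverer schedule of allowances could do better. Call a rate-distortion agent \emph{$R$-limited} if its expected total load over $T$ periods is at most $RT$. This is weaker than either of the preceding constraints, and the agent may know $T$. Define
\[
V(K,T,R,\beta)=\sup_{\eta_1:\ \bH_1(A^\star)\le\beta\log K}\ \ \inf_{R\text{-limited agents}}\ \BR(T).
\]
The case $\beta=1$ places no restriction on the prior.

\begin{theorem}\label{thm:sharp}
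For all $K\ge2$, $T\ge1$, $K^{-1/2}\le\beta\le1$, and $0<R\le\beta\log K$,
\[
\frac{\beta}{1360}\min\left\{T,\sqrt{\frac{KT\log K}{R}}\right\}\le V(K,T,R,\beta)\le4\beta\sqrt{\frac{KT\log K}{R}} .
\]
In particular, $V(K,T,R,1)$ is of order $\min\{T,\sqrt{KT\log K/R}\}$.
\end{theorem}

Capacity $R$ therefore multiplies the usual minimax regret $\sqrt{KT}$ by $\sqrt{\log K/R}$. Put differently, for small $\varepsilon$ and $T\ge16K/\varepsilon^2$, a total load of order $K\log K/\varepsilon^2$ is necessary and sufficient for worst-case average regret $\varepsilon$.

The theorem also tests the form of Theorem~\ref{thm:soft}. With $R'=\beta\log K$ and $T\ge K\log K/R$, the lower bound is of order $R'\sqrt{KT/(R\log K)}$. Thus the dependence $R'/\sqrt R$ cannot be improved in this range.

\section{Discussion}

We close by placing these results among earlier ones and describing their limits.

\subsection{Related Work on Satisficing and Information-Theoretic Regret Bounds}

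The information ratio is due to \citet{russo2016}. \citet{russo2022} connect it with rate-distortion theory and prove a discounted analogue of \eqref{eq:oldD}, with unsquared distortion, for a fixed target. \citet{avr2021} re-optimize the target with a fixed Lagrange multiplier, tuned to the horizon, and obtain \eqref{eq:oldD} up to a factor of two. Proposition~\ref{prop:rdts} does not affect these results. Their bounds lose the linear term by admitting targets of rate up to $\bH_1(A^\star)$, and they do not give sublinear regret at a smaller load. Without a limit on load, Thompson Sampling already has regret $O(\sqrt{KT})$~\citep{bubeck2013,ls2019}. Our improvement concerns the regret attainable at a given load.

Other resource limits have been studied as well. \citet{shufaro2024} constrain the information that an agent accumulates, whereas our agents keep their full posterior. \citet{valdettaro2026} limit the number of imagined rewards in each period and obtain bounds that retain a linear term.

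Several ingredients of our proofs are borrowed. Interleaving Thompson Sampling with greedy steps is the idea of \citet{jin2023}, and re-evaluating the previous channel under the new posterior follows \citet{avr2021}. Theorem~\ref{thm:soft} combines the two. Lemma~\ref{lem:total} controls selection bias by mutual information in the spirit of \citet{russozou2016}, using an inequality of \citet{bolley2005}. The summation by parts in the proof of Theorem~\ref{thm:hard} is a classical martingale device~\citep{garsia1973}. The upper bound in Theorem~\ref{thm:sharp} uses the square-root potential of \citet{ls2019}; see also \citet{bubeck2019}. Its lower bound combines the change of measure of \citet{auer2002}, an instance with a safe arm like that of \citet{lattimore2015}, and the principle that an optimal channel admits no improving relabeling of its outputs~\citep{caplin2015}.

\subsection{Generalizations and Limitations}

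Theorem~\ref{thm:soft} uses the number of arms only through Fact~\ref{fact:ratio}. If the information ratio is at most $\overline\Gamma$ for all posteriors and targets, the same proof gives $R'\sqrt{\overline\Gamma T/R}+T\cD_1(R')$.

Theorem~\ref{thm:sharp} is sharp for limits on expected load. For a limit on every decision, a factor of order $\sqrt{\ell(R)\log K}$ separates Corollary~\ref{cor:hard} from the lower bound, and we have not closed this gap. Theorem~\ref{thm:hard} is proved for the agent that minimizes unsquared distortion. Finally, as in the framework that we build on, inference is exact and load does not include the cost of computing a channel.

\subsection{Conclusion}

A bottleneck between beliefs and actions does not bound what a Bayesian bandit learner eventually achieves. Even the myopically optimal use of an arbitrarily narrow channel gives $\sqrt T$ regret. Within this model, persistent suboptimality needs a further explanation, such as a tolerance for error, a price on information, or a limit on memory.

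\newpage
\appendix

\section{Proof of Theorem~\ref{thm:soft}}

We first introduce notation that all of the proofs share. For a channel $\delta_t$ with target $\tA_t$, let $q_t(a)=\bP_t(\tA_t=a)$. For actions with $q_t(a)>0$, let
\[
u_t(a)=\bE_t[\mr(a)\mid\tA_t=a]-\bE_t[\mr(a)],\qquad
k_t(a)=\kl{\bP_t(\cE\in\cdot\mid\tA_t=a)}{\eta_t},
\]
and set both to zero for other actions. Then $\cI_t(\delta_t)=\sum_aq_t(a)k_t(a)$. Also $k_t(a)\le\log(1/q_t(a))$, because the relevant density is $\delta_t(a\mid\cE)/q_t(a)$. Define the \emph{satisficing regret}
\[
s_t=\sum_aq_t(a)u_t(a).
\]
If the agent matches $\delta_t$, then given $H_t$ the action $A_t$ has law $q_t$ and is independent of $(\cE,\tA_t)$. Hence $s_t=\bE_t[\mr(\tA_t)-\mr(A_t)]$, and the conditional expected regret in period $t$ is $d_t(\delta_t)+s_t$.

The next two facts are standard~\citep{russo2016,avr2021}.

\begin{fact}\label{fact:mart}
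Let $\delta$ be a channel determined by $H_t$, with target $\tA$. However the agent acts,
\[
\bE_t[d_{t+1}(\delta)]=d_t(\delta),\qquad
\bE_t[d^{\sq}_{t+1}(\delta)]=d^{\sq}_t(\delta),\qquad
\bE_t[\cI_{t+1}(\delta)]\le\cI_t(\delta)-\bI_t(\tA;(A_t,Y_t)).
\]
\end{fact}
\begin{proof}
The equalities are the tower property. Given $(\cE,H_t)$, the target is independent of $H_{t+1}$. The chain rule therefore gives $\cI_t(\delta)=\bI_t(\tA;H_{t+1})+\bE_t[\cI_{t+1}(\delta)]$, and $H_{t+1}$ contains $(A_t,Y_t)$.
\end{proof}

\begin{fact}\label{fact:ratio}
If the agent matches $\delta_t$, then $s_t^2\le\frac K2\,\bI_t(\tA_t;(A_t,Y_t))$.
\end{fact}
\begin{proof}
The information equals $\sum_aq_t(a)\,\bI_t(\tA_t;Y_t\mid A_t=a)$. Expand the term for $a$ as an average of relative entropies over the values of $\tA_t$, and keep only the value $a$. Pinsker's inequality bounds the resulting sum below by $2\sum_aq_t(a)^2u_t(a)^2$, which is at least $2s_t^2/K$ by Cauchy--Schwarz.
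\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:soft}]
A greedy action attains $\cD_t(0)$, so the algorithm is a rate-distortion agent. Let $C_t=\cI_t(\bar\delta_t)$. Let $\delta_t$ be the channel that would be matched on heads, and define $s_t$ from it regardless of the coin. Since $\bar\delta_t$ is feasible for the allowance $C_t$,
\[
d_t(\delta_t)\le d_t(\bar\delta_t),\qquad \cI_t(\delta_t)\le C_t.
\]
The coin is independent of the environment, so we may apply Facts~\ref{fact:mart} and~\ref{fact:ratio} to $\delta_t$ conditionally on heads, and Fact~\ref{fact:mart} to $\bar\delta_t$ conditionally on tails. This yields
\[
\bE_t[d_{t+1}(\bar\delta_{t+1})]\le d_t(\bar\delta_t),\qquad
\bE_t[C_{t+1}]\le C_t-\frac{2p}{K}s_t^2 .
\]
As $C_1\le R'$ and $C_t\ge0$, we conclude that
\[
\bE[d_t(\delta_t)]\le\cD_1(R'),\qquad \bE[C_t]\le R',\qquad \sum_{t=1}^T\bE[s_t^2]\le\frac{KR'}{2p}.
\]
The expected load is thus at most $pR'=R$. A greedy action has posterior mean at least that of a draw from $q_t$, so the conditional expected regret is at most $d_t(\delta_t)+s_t$ for either outcome of the coin. By Cauchy--Schwarz, $\BR(T)\le T\cD_1(R')+\sqrt{KTR'/(2p)}$. Substitute $p=R/R'$.
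\end{proof}

\section{Proof of Theorem~\ref{thm:hard}}

Our first lemma bounds the regret against any target by a multiple of the agent's own satisficing regret.

\begin{lemma}\label{lem:concave}
Suppose that the agent matches a channel attaining $\cD_t(R)$, where $R>0$. Then $s_t\ge0$, and every channel $\delta'$ with target $\tA'$ satisfies
\[
\bE_t[\mr(\tA')-\mr(A_t)]\le\max\{1,\cI_t(\delta')/R\}\,s_t .
\]
\end{lemma}
\begin{proof}
Let $\lambda=1/\max\{1,\cI_t(\delta')/R\}$ and view $q_t$ as a constant channel. Mutual information is convex in the channel, so $\lambda\delta'+(1-\lambda)q_t$ has rate at most $\lambda\cI_t(\delta')\le R$. Optimality of $\delta_t$ gives
\[
\bE_t[\mr(\tA_t)]\ge\lambda\,\bE_t[\mr(\tA')]+(1-\lambda)\,\bE_t[\mr(A_t)].
\]
Rearranging proves the inequality. Taking $\delta'=q_t$ shows that $s_t\ge0$.
\end{proof}

Next we bound the sum of the $s_t$. Under a fixed cap the previous channel can become infeasible, so the rates no longer telescope. We instead charge satisficing regret to individual plays of each arm, using a weighted form of Pinsker's inequality.

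\begin{fact}[{\citealp[Theorem 2.1]{bolley2005}}]\label{fact:bv}
For probability measures $P,Q$ and a measurable function $\varphi\ge0$,
\[
\int\varphi\,d|P-Q|\le\sqrt{2\Big(1+\log\int e^{\varphi^2}dQ\Big)\kl{P}{Q}} .
\]
\end{fact}

\begin{lemma}\label{lem:total}
Suppose that in each period the agent matches an arbitrary channel $\delta_t$ determined by $H_t$. For any prior, any $v>0$, and any $0<R\le\log K$,
\[
\bE\Big[\sum_{t=1}^\infty\big(s_t-v\,\cI_t(\delta_t)-2vR\big)_+\Big]\le\frac{5K\ell(R)}{v}.
\]
\end{lemma}
\begin{proof}
\emph{Step 1: an exponential moment.} Realize the rewards as a table $(Y_{a,i})$ whose entries are independent given $\cE$, where $Y_{a,i}$ is the reward for the $i$th play of $a$. For $n\ge1$, put
\[
\hat\rho_{a,n}=\frac1n\Big(\frac12+\sum_{i<n}Y_{a,i}\Big),\qquad
W_{a,n}=\exp\big(n(\hat\rho_{a,n}-\mr(a))^2\big).
\]
Let $X=n(\hat\rho_{a,n}-\mr(a))$. Hoeffding's lemma gives, for every real $y$,
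\[
\bE[\cosh(yX)\mid\cE]\le\cosh\big(y(\tfrac12-\mr(a))\big)\,e^{(n-1)y^2/8}\le e^{ny^2/8}.
\]
With $G$ an independent standard Gaussian, it follows that
\[
\bE[W_{a,n}]=\bE\big[\cosh(GX\sqrt{2/n})\big]\le\bE[e^{G^2/4}]=\sqrt2 .
\]

Let $n_t(a)$ be one plus the number of plays of $a$ before period $t$, and let $M_t(a)=\bE_t[W_{a,n_t(a)}]\ge1$. The variable $W_{a,n_t(a)}$ is a function of $(H_t,\cE)$, so it is independent of $A_t$ given $H_t$. For fixed $a$ and $n$, the event $\{A_t=a,\ n_t(a)=n\}$ occurs for at most one $t$. Therefore
\begin{equation}
\bE\sum_tq_t(a)\ind{n_t(a)=n}\le1,\qquad
\bE\sum_tq_t(a)\ind{n_t(a)=n}M_t(a)\le\bE[W_{a,n}]\le\sqrt2 .
\label{eq:count}
\end{equation}

\emph{Step 2: the charge for one play.} Fix $t$ and an action $a$ with $q_t(a)>0$. Abbreviate $q_t(a)$, $u_t(a)$, $k_t(a)$, $n_t(a)$, $M_t(a)$ to $q,u,k,n,M$. Apply Fact~\ref{fact:bv} with $P=\bP_t(\cE\in\cdot\mid\tA_t=a)$, $Q=\eta_t$, and $\varphi=\sqrt n\,|\mr(a)-\hat\rho_{a,n}|$, noting that $\hat\rho_{a,n}$ is determined by $H_t$. For every $x>0$,
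\begin{equation}
u\le\sqrt{\frac{2k(1+\log M)}{n}}\le xk+\frac{1+\log M}{2xn}.
\label{eq:amgm}
\end{equation}
Let $\Lambda=\log(K/R)$ and $n_0=1/(v^2\Lambda)$. Since $K/\log K\ge e$, we have $\Lambda\ge1$.

If $n\le n_0$, take $x=v\sqrt{n_0/n}$ and $b=vR/(Kx)$. Because $q\log(b/q)\le b-q$,
\[
qk\le q\log(1/q)\le b+q\big(\log(1/b)-1\big).
\]
Together with $1+\log M\le M$, this turns \eqref{eq:amgm} into
\[
qu\le\frac{vR}{K}+q\,c_t(a),\qquad
c_t(a)=v\sqrt{\frac{n_0}{n}}\Big(\Lambda-1+\frac12\log\frac{n_0}{n}\Big)+\frac{M}{2v\sqrt{n_0n}} .
\]

If $n>n_0$, take $x=v$ and use $1+\log M\le y+Me^{-y}$ with $y=2v^2Rn$. This gives
\[
qu\le vqk+vRq+q\,c_t(a),\qquad c_t(a)=\frac{Me^{-2v^2Rn}}{2vn}.
\]

In both cases $c_t(a)\ge0$. Summing over actions,
\begin{equation}
\big(s_t-v\,\cI_t(\delta_t)-2vR\big)_+\le\sum_aq_t(a)c_t(a).
\label{eq:charge}
\end{equation}

\emph{Step 3: the total charge for one arm.} We bound $\bE\sum_tq_t(a)c_t(a)$ by grouping periods according to $n_t(a)$ and applying \eqref{eq:count}. The resulting summands decrease in $n$ within each range, so we may compare the sums with integrals. The range $n\le n_0$ contributes at most
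\[
\int_0^{n_0}\left[v\sqrt{\frac{n_0}{y}}\Big(\Lambda-1+\frac12\log\frac{n_0}{y}\Big)+\frac{1}{v\sqrt{2n_0y}}\right]dy
=2vn_0\Lambda+\frac{\sqrt2}{v}=\frac{2+\sqrt2}{v}.
\]
For the range $n>n_0$, we bound the first term separately and use $e^{-x}\le1/(1+x)$. This range contributes at most
\[
\frac{1}{\sqrt2\,v}\left(1+\int_{n_0}^\infty\frac{dy}{y(1+2v^2Ry)}\right)
=\frac{1}{\sqrt2\,v}\left(1+\log\Big(1+\frac{\Lambda}{2R}\Big)\right).
\]
Let $z=(\log K)/R\ge1$. From $\log(1/R)\le1/(eR)$ and $(\log K)^2\ge1/e$ we get $\Lambda/R\le z+z^2$, and so $1+\Lambda/(2R)\le2z^2$. The total for one arm is at most
\[
\frac1v\Big(2+\sqrt2+\frac{1+\log2+2\log z}{\sqrt2}\Big)\le\frac{5(1+\log z)}{v}=\frac{5\ell(R)}{v}.
\]
Summing over the $K$ arms in \eqref{eq:charge} completes the proof.
\end{proof}

The multiplier in Lemma~\ref{lem:concave} is random and correlated with $s_t$. We handle this by restarting Lemma~\ref{lem:total} whenever the multiplier reaches a new maximum.

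\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Fix $R'\in[R,\log K]$ and let $\delta'$ attain $\cD_1(R')$. By Fact~\ref{fact:mart}, $\bE[d_t(\delta')]=\cD_1(R')$ for all $t$, and $J_t=\cI_t(\delta')$ is a supermartingale in $[0,\log K]$ with $J_1\le R'$. Put $w_t=\max\{1,J_t/R\}$. For $v>0$, put $g_t=(s_t-3vR)_+$. Lemma~\ref{lem:concave} and $\bE[w_t]\le1+R'/R\le2R'/R$ give
\begin{equation}
\BR(T)-T\cD_1(R')\le\bE\sum_{t=1}^Tw_ts_t\le6vR'T+\bE\sum_{t=1}^Tw_tg_t .
\label{eq:split}
\end{equation}

Conditionally on $H_j$, the interaction from period $j$ onward is a bandit problem with prior $\eta_j$ in which every matched channel has rate at most $R$. Lemma~\ref{lem:total} thus gives $\bE_j\sum_{t\ge j}g_t\le5K\ell(R)/v$. Let $w_t^*=\max_{j\le t}w_j$ and $w_0^*=0$. The increments $w_j^*-w_{j-1}^*$ are non-negative and determined by $H_j$, so
\[
\bE\sum_{t=1}^Tw_tg_t\le\bE\sum_{j=1}^T(w_j^*-w_{j-1}^*)\,\bE_j\Big[\sum_{t=j}^Tg_t\Big]\le\frac{5K\ell(R)}{v}\,\bE[w_T^*].
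\]
The maximal inequality for non-negative supermartingales gives $\bP(\max_{t\le T}J_t\ge y)\le R'/y$. Hence
\[
\bE[w_T^*]\le\frac1R\Big(R'+\int_{R'}^{\log K}\frac{R'}{y}\,dy\Big)=\frac{R'}{R}\,\ell(R').
\]
The right side of \eqref{eq:split} is therefore at most $R'\big(6vT+5K\ell(R)\ell(R')/(vR)\big)$. Its minimum over $v$ is $2\sqrt{30}\,R'\sqrt{KT\ell(R)\ell(R')/R}$, and $2\sqrt{30}<11$.
\end{proof}

\section{Proof of Theorem~\ref{thm:sharp}}

We prove the two bounds in turn. The last assertion of the theorem then follows because regret never exceeds $T$.

\begin{proof}[Proof of the upper bound]
Let $p=R/(\beta\log K)$. In each period, match the target $A^\star$ with probability $p$, and otherwise act greedily. These channels attain $\cD_t(\log K)$ and $\cD_t(0)$. The expected load is $p\,\bE[\bH_t(A^\star)]\le p\,\bH_1(A^\star)\le R$, so the agent is $R$-limited.

Define $q_t,u_t,s_t$ from the target $A^\star$. As in the proof of Theorem~\ref{thm:soft}, the conditional expected regret is at most $s_t$. Let
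\[
\Psi_t=\sum_a\sqrt{q_t(a)},\qquad \gamma_t=\sum_aq_t(a)^{3/2}u_t(a)^2 .
\]
Whichever action is played, Jensen's inequality shows that no term of $\Psi_t$ increases in expectation. If $a$ is played, Bayes' rule shows that the term for $a$ is multiplied in expectation by $B=\sum_y\sqrt{P(y)Q(y)}$, where $P$ and $Q$ are the posterior laws of its reward with and without conditioning on $A^\star=a$. The total variation distance between $P$ and $Q$ is at least $|u_t(a)|$ and at most $\sqrt{1-B^2}$, so $B\le1-u_t(a)^2/2$. Since $a$ is played with probability at least $pq_t(a)$,
\[
\bE_t[\Psi_{t+1}]\le\Psi_t-\tfrac p2\gamma_t .
\]
Thus $\bE[\Psi_t]\le\Psi_1$ and $\sum_t\bE[\gamma_t]\le2\Psi_1/p$. Two applications of Cauchy--Schwarz give
\[
\BR(T)\le\bE\sum_{t=1}^T\sqrt{\Psi_t\gamma_t}\le\Psi_1\sqrt{2T/p}.
\]

Actions with $q_1(a)\ge K^{-1/2}$ contribute at most $K^{1/4}\le\sqrt{\beta K}$ to $\Psi_1$. The remaining actions have total probability at most $2\bH_1(A^\star)/\log K\le2\beta$, so they contribute at most $\sqrt{2\beta K}$. Therefore $\BR(T)\le(2+\sqrt2)\beta\sqrt{KT\log K/R}$.
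\end{proof}

\begin{proof}[Proof of the lower bound]
\emph{Step 1: the prior.} Let $m=K-1$, $\alpha=\beta/17$, and
\[
\Delta=\frac1{40}\min\left\{1,\sqrt{\frac{K\log K}{RT}}\right\}.
\]
Actions and environments are both indexed by $\{0,1,\dots,m\}$, and all rewards are Bernoulli. Action $0$ always has mean $\frac12-\Delta$. Action $a\in[m]$ has mean $\frac12$ in environment $a$ and mean $\frac12-2\Delta$ in every other environment. Environment $0$ has prior probability $1-\alpha$, and each of the others has probability $\alpha/m$. Then $A^\star=\cE$, and
\[
\bH_1(A^\star)\le\alpha\log\frac{eK}{\alpha}\le\frac{\beta}{17}\Big(\log(17e)+\frac32\log K\Big)\le\beta\log K .
\]

Fix an $R$-limited agent, and write $\bP^\theta$ and $\bE^\theta$ for probability and expectation in environment $\theta$. For $a\in[m]$, let $L_t(a)$ be the likelihood ratio of $H_t$ under $\bP^a$ relative to $\bP^0$. Let $\tau_a$ be the first $t$ with $L_t(a)\ge2$. Let $N_a$ count the periods $t\le T$ with $t<\tau_a$ and $A_t=a$.

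\emph{Step 2: exploration costs load.} If $a\in[m]$ and $q_t(a)>0$, then $\bP_t(\cE=a\mid\tA_t=a)\ge\frac12$. To see this, relabel the output $a$ as $0$. By data processing, the rate does not increase. On the event $\tA_t=a$, the shortfall rises by $\Delta$ in environment $a$ and falls by $\Delta$ in all others. The squared shortfall rises by $\Delta^2$ in environment $a$ and falls by at least $\Delta^2$ in all others. A conditional probability below $\frac12$ would thus contradict optimality of the channel under either distortion.

For $t<\tau_a$, on the other hand,
\[
\eta_t(a)\le\frac{\eta_t(a)}{\eta_t(0)}=\frac{\alpha L_t(a)}{m(1-\alpha)}\le\frac1{8m}\le\frac1{4K}.
\]
Data processing for the event $\{\cE=a\}$ then gives
\[
k_t(a)\ge\kl{\mathrm{Ber}(\tfrac12)}{\mathrm{Ber}(\eta_t(a))}\ge\frac12\log\frac1{4\eta_t(a)}\ge\frac12\log K .
\]
The load in period $t$ is therefore at least $\frac12\log K\sum_{a\in[m]}q_t(a)\ind{t<\tau_a}$. Summing over $t$ and taking expectations gives $\sum_a\bE[N_a]\le2RT/\log K$. Since $\bE[N_a]\ge\frac{16}{17}\bE^0[N_a]$ and $m\ge K/2$,
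\begin{equation}
\frac1m\sum_{a\in[m]}\bE^0[N_a]\le\frac{5RT}{K\log K}.
\label{eq:few}
\end{equation}

\emph{Step 3: change of measure.} Let $\nu_a$ be the total variation distance between the laws of the stopped history $H_{\min\{\tau_a,T+1\}}$ under $\bP^0$ and $\bP^a$. These environments differ only at action $a$. By the chain rule, the relative entropy of the first law with respect to the second is
\[
\bE^0[N_a]\,\kl{\mathrm{Ber}(\tfrac12-2\Delta)}{\mathrm{Ber}(\tfrac12)}\le16\Delta^2\,\bE^0[N_a].
\]
Pinsker's inequality, Jensen's inequality, and \eqref{eq:few} give
\[
\frac1m\sum_{a\in[m]}\nu_a\le\Delta\sqrt{\frac{40RT}{K\log K}}\le\frac16 .
\]

The stopped history determines both $N_a$ and the event $\{\tau_a\le T\}$. On that event the likelihood ratio is at least $2$, so $\bP^0(\tau_a\le T)\le\frac12\bP^a(\tau_a\le T)$, and hence $\bP^a(\tau_a\le T)\le2\nu_a$. Also $\bE^a[N_a]\le\bE^0[N_a]+T\nu_a$. Action $a$ is played at most $N_a+T\ind{\tau_a\le T}$ times, so the expected regret in environment $a$ is at least $\Delta(T-\bE^0[N_a]-3T\nu_a)$. The expected regret in environment $0$ is at least $\Delta\sum_a\bE^0[N_a]$. Averaging over the prior and using $1-\alpha\ge\alpha/m$,
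\[
\BR(T)\ge\alpha\Delta T\Big(1-\frac3m\sum_{a\in[m]}\nu_a\Big)\ge\frac{\alpha\Delta T}{2}
=\frac{\beta}{1360}\min\left\{T,\sqrt{\frac{KT\log K}{R}}\right\}.\qedhere
\]
\end{proof}

\section{Proof of Proposition~\ref{prop:rdts}}

\begin{proof}[Proof of part (a)]
Let $m=K-1\ge4$, $S=T-1$, $\varepsilon=\sqrt{2D}<\frac12$, and $\Delta=\frac1{12}\min\{1,\sqrt{m/S}\}$. The actions are $0,1,\dots,m$. With prior probability $\frac12$, action $0$ always pays $1$ and all other actions are $\mathrm{Ber}(\frac12-\Delta)$. The remaining probability is spread uniformly over environments $a\in[m]$. In environment $a$, action $0$ always pays $\frac12-\varepsilon$, action $a$ is $\mathrm{Ber}(\frac12)$, and all other actions are $\mathrm{Ber}(\frac12-\Delta)$.

Under the prior, the constant action $0$ has squared distortion $\varepsilon^2/2=D$, so $\cR_1^{\sq}(D)=0$. Every other constant action has squared distortion above $\frac18>D$. A channel of rate zero is a mixture of constant actions, so RDTS plays $A_1=0$. Suppose that it observes $\frac12-\varepsilon$. From then on, action $0$ has squared shortfall $2D$ in every environment that remains possible. The distortion constraint forces $q_t(0)\le\frac12$ for all $t\ge2$. In each environment $a\in[m]$, the agent therefore plays actions in $[m]$ at least $S/2$ times in expectation.

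Let $N_a$ count the plays of $a$ in periods $2,\dots,T$, and let $\bP^a$ be the law of the interaction in environment $a$. Let $Q$ be its law when action $0$ pays $\frac12-\varepsilon$ and all other actions are $\mathrm{Ber}(\frac12-\Delta)$. The chain rule gives $\kl{Q}{\bP^a}\le4\Delta^2\bE_Q[N_a]$, and $\sum_a\bE_Q[N_a]\le S$. By the inequalities of Pinsker and Jensen,
\[
\frac1m\sum_{a\in[m]}\bE^a[N_a]\le\frac Sm+S\Delta\sqrt{\frac{2S}{m}}\le\frac{3S}{8}.
\]
On average over these $m$ environments, at least $S/8$ plays thus have shortfall $\Delta$. Using $S\ge T/2$ and $m\ge K/2$, we obtain $\BR(T)\ge\Delta S/16\ge\frac1{384}\min\{T,\sqrt{KT}\}$.
\end{proof}

\begin{proof}[Proof of part (b)]
Let $\delta'$ attain $\cR_1^{\sq}(D')$. This channel is feasible for RDTS whenever $d_t^{\sq}(\delta')\le D$, so the channel $\delta_t$ of RDTS satisfies
\[
\cI_t(\delta_t)\le\cI_t(\delta')+\ind{d_t^{\sq}(\delta')>D}\log K .
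\]
Fact~\ref{fact:mart} and Markov's inequality give $\bE[\cI_t(\delta_t)]\le\cR_1^{\sq}(D')+\frac{D'}{D}\log K\le R$. Lemma~\ref{lem:total} then yields
\[
\sum_{t=1}^T\bE[s_t]\le\inf_{v>0}\Big\{3vRT+\frac{5K\ell(R)}{v}\Big\}\le8\sqrt{KTR\,\ell(R)} .
\]
The conditional expected regret in period $t$ is $d_t(\delta_t)+s_t\le\sqrt D+s_t$, which proves the claim.
\end{proof}

\end{document}
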